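\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Integrable Multipliers for Continuous-Time Optimization Problems at Almost Every Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First and second order necessary optimality conditions are obtained, without any constraint qualification, for continuous-time programs with $n$ variables, $p$ equality constraints and any number of inequality constraints. If the data have $n-p+1$ continuous derivatives in the decision variable, locally bounded uniformly in time, then for almost every constant right-hand side every local optimal solution has integrable multipliers. For $p=0$ one derivative is enough. Neither the number of derivatives nor the space $L_1$ can be improved.
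\end{abstract}

\section{Introduction}

This paper deals with the family of continuous-time programs
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{maximize} & P(z)=\displaystyle\int_0^T\phi(z(t),t)\,dt\\
\mbox{subject to} & h(z(t),t)=a ~~\mbox{a.e.}~t\in[0,T],\\
& g(z(t),t)\geq b ~~\mbox{a.e.}~t\in[0,T],\\
& z\in L_\infty([0,T];\R^n),
\end{array}
\end{equation}
indexed by the constant right-hand side $(a,b)\in\R^p\times\R^m$. The functions $\phi$, $h$ and $g$ are defined on $\R^n\times[0,T]$ and take values in $\R$, $\R^p$ and $\R^m$, with $0\le p\le n$ and $m\geq0$. A prime stands for transposition, $\nabla$ for differentiation with $t$ held fixed, and a dot for the derivative of a function of one variable.

Continuous-time programming goes back to the bottleneck problems of Bellman \cite{bellman}. Conditions of Karush-Kuhn-Tucker (KKT) type for inequality constraints were given by Hanson and Mond \cite{hanson} and Reiland \cite{reiland}, among others. Problem (\ref{P}) was treated by do Monte and de Oliveira \cite{source} with the uniform implicit function theorem of de Pinho and Vinter \cite{pinho}. They obtained first and second order conditions, with multipliers in $L_\infty$, at a local solution $\bar z$ satisfying the uniform full rank condition
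\begin{equation}\label{FR}
\det\{\Upsilon(t)\Upsilon'(t)\}\geq K>0~~\mbox{a.e.},\qquad
\Upsilon(t)=\begin{bmatrix}\nabla h(\bar z(t),t)&0\\ \nabla g(\bar z(t),t)&\mathrm{diag}\{-2\bar w_j(t)\}\end{bmatrix},
\end{equation}
where $\bar w_j(t)=\sqrt{g_j(\bar z(t),t)-b_j}$. They later replaced (\ref{FR}) by conditions of Mangasarian-Fromovitz and constant rank type \cite{mfcq,crcq}. More recently, do Monte, Moreira and de Oliveira \cite{akkt,akktreg} derived asymptotic KKT conditions that need no qualification, and identified the weakest qualification that turns them into exact conditions with bounded multipliers. In optimal control with nonregular mixed constraints the multipliers are in general only finitely additive measures; Becerril and Cortez \cite{becerril} give conditions on the optimal process under which they are integrable functions.

In finite dimensions, a full rank hypothesis can be justified by the fact that it is typical. Spingarn and Rockafellar \cite{spingarn} deduced from Sard's theorem that, for smooth data and almost every right-hand side, it holds at all feasible points. Clarke \cite{clarke} used the monotonicity of the optimal value to show that most inequality constrained problems are normal. No such justification is available for (\ref{FR}). For instance, the problem
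\[
\mbox{maximize}~\int_0^1z(t)\,dt\quad\mbox{subject to}\quad t-z^3(t)=a~~\mbox{a.e.}~t\in[0,1]
\]
has the unique multiplier $u(t)=\frac13|t-a|^{-2/3}$. Thus (\ref{FR}), and every other qualification that yields bounded multipliers, fails for all $a\in(0,1)$.

We therefore ask what remains of the conclusions of \cite{source}, for a typical right-hand side, when (\ref{FR}) is simply deleted. We have not found this question in the literature. The theorems of Sard and Fubini give measurable multipliers, but say nothing about their size. Unless they are integrable, they do not define a functional on $L_\infty$, and the integral in the second order condition may have no meaning.

Our answer is Theorem \ref{main}. If the data have $n-p+1$ derivatives in $z$, or just one when $p=0$, then for almost every $(a,b)$ \emph{every} local optimal solution of (\ref{P}) satisfies the KKT conditions with multipliers in $L_1$. For twice continuously differentiable data, the same multipliers satisfy the second order condition on the whole critical cone. The dependence on $t$ is only measurable, and no convexity is assumed. Four examples show that the result is sharp:
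\begin{itemize}
\item[(i)] no integrability better than $L_1$ holds, even for $C^\infty$ data;
\item[(ii)] for $1\le p<n$ the theorem is false for data of class $C^{n-p,\alpha}$, $\alpha<1$;
\item[(iii)] it is false if $\bar z(t)$ is merely a local maximizer for each $t$, so optimality in the norm of $L_\infty$ is essential;
\item[(iv)] unlike in \cite{spingarn}, the exceptional set must depend on the objective.
\end{itemize}

Section 2 collects notation and known tools. Equality constraints are studied in Section 3, where the mean size of the multiplier is bounded by counting connected components of level sets of the objective and all constraints but one. Section 4 contains the general case and the examples.

\section{Preliminaries}

Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. The closed unit ball is $\bar B$, and $|A|$ is the Lebesgue measure of a set $A$. The singular values of a $p\times n$ matrix are $\sigma_1\geq\dots\geq\sigma_p$; each is a $1$-Lipschitz function of the matrix. The letter $C$ denotes constants that depend only on $n$.

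A \emph{cube} of side $r$ is a set $Q=\prod_i[c_i,c_i+r)$. It is \emph{dyadic} if $r=2^{-l}$ for an integer $l\geq0$ and all $c_i\in r\mathbb Z$. We write $\bar Q$ for its closure and $3Q$ for the closed concentric cube of side $3r$. Note that $\|x-z\|\le2\sqrt n\,r$ for $z\in Q$ and $x\in3Q$.

\begin{definition}
A function $F$ on $\R^n\times[0,T]$ is of class $\C^k$ if $F(z,\cdot)$ is measurable for each $z$, $F(\cdot,t)$ is $k$ times continuously differentiable for each $t$, and $F$ and its $z$-derivatives up to order $k$ are bounded on $R\bar B\times[0,T]$ for each $R>0$.
\end{definition}

The data are always at least of class $\C^1$. Outside one Borel null set of times, all the functions $F(z,\cdot)$ with $z$ rational are Borel. Setting the data equal to zero at those times does not change (\ref{P}). Hence we may assume that the data and their $z$-derivatives are Borel functions of $(z,t)$.

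\begin{definition}
A feasible $\bar z$ is a local optimal solution of (\ref{P}) \emph{with radius} $\epsilon>0$ if $P(z)\le P(\bar z)$ for every feasible $z$ with $\|z-\bar z\|_\infty\le\epsilon$. It is a local optimal solution if this holds for some $\epsilon>0$.
\end{definition}

As in \cite{source}, a bar denotes evaluation along $\bar z$, so that $\nabla\bar h(t)=\nabla h(\bar z(t),t)$. We put $J=\{1,\dots,m\}$ and $J(t)=\{j\in J\mid \bar g_j(t)=b_j\}$.

We shall use the area formula for Lipschitz maps \cite{evans} and Sard's theorem \cite{sard}: the critical values of a $C^{n-p+1}$ map from $\R^n$ to $\R^p$ form a null set. We also use that the image of a Borel set under a Borel map is analytic, and that analytic sets and their sections are Lebesgue measurable \cite{kechris}. Two further results concern polynomials.

\begin{proposition}[Milnor \cite{milnor}]\label{milnor}
The number of connected components of a subset of $\R^n$ defined by $l$ non-strict polynomial inequalities of degree at most $d$ is bounded in terms of $n$, $l$ and $d$.
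\end{proposition}

\begin{proposition}[Yomdin \cite{yomdin83}, see also \cite{comte}]\label{yomdin}
Let $\Pi:\R^n\to\R^p$, $p\le n$, be a polynomial map of degree at most $d$, and let $\lambda_1\geq\dots\geq\lambda_p>0$. Suppose that $Z$ lies in a ball of radius $\rho$ and that $\sigma_i(\nabla\Pi(x))\le\lambda_i$ for all $x\in Z$ and all $i$. Then, for every $\delta>0$, the set $\Pi(Z)$ can be covered by at most
\[
c(n,p,d)\Big(1+\sum_{i=1}^p\lambda_1\cdots\lambda_i\,(\rho/\delta)^i\Big)
\]
balls of radius $\delta$.
\end{proposition}

The following standard observation passes from (\ref{P}) to the problems at fixed times. What matters for us is that the radius does not depend on $t$.

\begin{lemma}\label{local}
Let $\bar z$ be a local optimal solution of (\ref{P}) with radius $\epsilon$. Then, for a.e. $t$, the point $\bar z(t)$ maximizes $\phi(\cdot,t)$ on
\[
\{z\in3Q\mid h(z,t)=a,~g(z,t)\geq b\}
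\]
for every cube $Q\ni\bar z(t)$ of side at most $\epsilon/(2\sqrt n)$.
\end{lemma}
\begin{proof}
Take a Borel representative of $\bar z$. The pairs $(t,z)$ such that $\|z-\bar z(t)\|\le\epsilon$, $h(z,t)=a$, $g(z,t)\geq b$ and $\phi(z,t)>\bar\phi(t)$ form a Borel set. Its projection $D\subset[0,T]$ is measurable, and the Jankov-von Neumann theorem \cite[Theorem 18.1]{kechris} gives a measurable selection on $D$. If $|D|>0$, replacing $\bar z$ by this selection on $D$ increases $P$, a contradiction. Hence $|D|=0$. It remains to note that $3Q\subset\bar z(t)+\epsilon\bar B$.
\end{proof}

\section{Integrable multipliers for problems with equality constraints}

Throughout this section $m=0$, so that the problem is
\begin{equation}\label{PE}
\begin{array}{ll}
\mbox{maximize} & P(z)=\displaystyle\int_0^T\phi(z(t),t)\,dt\\
\mbox{subject to} & h(z(t),t)=a~~\mbox{a.e.}~t\in[0,T].
\end{array}
\end{equation}
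We set $k=n-p+1$ and assume that
\begin{itemize}
\item[(H1)] $1\le p\le n$, and $\phi$ and $h$ are of class $\C^k$.
\end{itemize}

We first need an auxiliary bound for the mean number of components of the level sets of a smooth map. Bounds of this kind belong to the theory of variations of Kronrod and Vitushkin, and the method of local polynomial approximation is Yomdin's \cite{yomdin85,comte}. We give a proof because the bound is needed with exactly $k$ derivatives.

\begin{lemma}\label{fibers}
Let $Q_0$ be a cube of side $r_0\le1$, and let $f:\R^n\to\R^p$ be a $C^k$ map whose derivatives of orders $1,\dots,k$ are bounded by $K>0$ on $3Q_0$. There is a measurable $N:\R^p\to[0,\infty]$ with
\[
\int_{\R^p}N(y)\,dy\le C(Kr_0)^p
\]
such that, whenever $N(y)<\infty$, the set $f^{-1}(y)\cap Q_0$ is covered by at most $N(y)$ connected subsets of $f^{-1}(y)\cap3Q_0$.
\end{lemma}
\begin{proof}
After a translation, and replacing $f(x)$ by $f(r_0x)/(Kr_0)$, we may suppose that $Q_0=[0,1)^n$ and $K=1$. If $k=1$, then $p=n$, and by the area formula we can take $N(y)=\#(f^{-1}(y)\cap Q_0)$. So let $k\geq2$, write $\sigma_i(x)=\sigma_i(\nabla f(x))$, and put
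\[
c_0=(2\sqrt n)^k,\qquad M=2^n(c_0+1).
\]
Let $Q\subset Q_0$ be a dyadic cube of side $r$. If $\Pi$ is the Taylor polynomial of $f$ of degree $k-1$ at a point $x_0\in Q$, then on $3Q$
\begin{equation}\label{taylor}
\|f-\Pi\|\le c_0r^k,\quad\|\nabla f-\nabla\Pi\|\le c_0r^{k-1},\quad\|\nabla\Pi-\nabla f(x_0)\|\le2c_0r.
\end{equation}
Define the compact, possibly empty, sets
\[
Z_Q=\{x\in3Q\mid\sigma_p(x)\le Mr^{k-1}\},\qquad\Sigma_Q=f(Z_Q)+2c_0r^k\bar B.
\]

\noindent\textbf{STEP 1:} If $y\notin\Sigma_Q$, then $f^{-1}(y)\cap Q$ is covered by at most $C$ connected subsets of $f^{-1}(y)\cap3Q$.

Indeed, $\sigma_p>Mr^{k-1}$ on the compact set $U=\{x\in3Q\mid\|f(x)-y\|\le2c_0r^k\}$. By (\ref{taylor}), the set $S=\{x\in\bar Q\mid\|\Pi(x)-y\|\le c_0r^k\}$ satisfies $f^{-1}(y)\cap Q\subset S\subset U$. For $x\in S$ consider
\[
\dot\xi=\nabla f'(\xi)[\nabla f(\xi)\nabla f'(\xi)]^{-1}(y-f(x)),\qquad\xi(0)=x.
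\]
The right-hand side is $C^1$ where $\nabla f$ has full rank, and
\[
f(\xi(\tau))-y=(1-\tau)(f(x)-y).
\]
As long as $\tau\le1$ and $\xi(\tau)\in3Q$, the solution therefore lies in $U$ and has speed at most $2c_0r/M<r$. So it cannot reach the boundary of $3Q$, and it exists on $[0,1]$. The map $x\mapsto\xi(1)$ is continuous from $S$ to $f^{-1}(y)\cap3Q$ and fixes $f^{-1}(y)\cap Q$. By Proposition \ref{milnor}, $S$ has at most $C$ components. Their images are the required sets.

\noindent\textbf{STEP 2:} We define $N$. Let $\F$ be the family of dyadic cubes $Q\subset Q_0$ such that $Z_Q\neq\emptyset$ and
\begin{equation}\label{xQ}
\sigma_p(x_Q)>M(r/2)^{k-1}\quad\mbox{for some}~x_Q\in Q.
\end{equation}
Put $N=\infty$ on the null set of critical values of $f|_{3Q_0}$. Let $y$ be any other value, and let $x\in f^{-1}(y)\cap Q_0$. By compactness, $y\notin\Sigma_Q$ for all sufficiently small $Q$. On the other hand $y\in\Sigma_{Q_0}$, since $Z_{Q_0}=3Q_0$. Hence there are dyadic cubes $x\in Q^*\subset Q\subset Q_0$, of sides $r/2$ and $r$, with $y\in\Sigma_Q\setminus\Sigma_{Q^*}$. Then $Z_Q\neq\emptyset$ and $x\notin Z_{Q^*}$, so $Q\in\F$.

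Each $Q$ has $2^n$ dyadic subcubes of half its side. By Step 1 applied to the cubes $Q^*$, we can thus take
\[
N(y)=C\,\#\{Q\in\F\mid y\in\Sigma_Q\}.
\]
It remains to prove that $\sum_{Q\in\F}|\Sigma_Q|\le C$.

\noindent\textbf{STEP 3:} We estimate $|\Sigma_Q|$. For $Q\in\F$, fix $x_Q$ as in (\ref{xQ}) and let $\Pi$ be the Taylor polynomial at $x_Q$. Let $\F_1$ consist of the $Q\in\F$ with $\sigma_{p-1}(x_Q)\le Mr$, where $\F_1=\emptyset$ if $p=1$, and let $\F_2=\F\setminus\F_1$.

By (\ref{taylor}), Proposition \ref{yomdin} applies to $Z_Q$ with $\rho=2\sqrt n\,r$, $\lambda_p=2Mr^{k-1}$ and $\lambda_i=2M$ for $i<p$. If $Q\in\F_1$, we take $\lambda_{p-1}=2Mr$ instead. Choose $\delta=r^k$. Then $\lambda_i\rho/\delta\geq1$ for all $i$, so the last term of the sum in that proposition is the largest. Since $\Sigma_Q\subset\Pi(Z_Q)+3c_0\delta\bar B$, we get $|\Sigma_Q|\le C\lambda_1\cdots\lambda_pr^p$. As $k-1+p=n$, this reads
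\[
|\Sigma_Q|\le Cr^{n+1}~~(Q\in\F_1),\qquad|\Sigma_Q|\le Cr^n~~(Q\in\F_2).
\]
There are $r^{-n}$ dyadic cubes of side $r$ in $Q_0$, so the sum over $\F_1$ is at most $C$.

\noindent\textbf{STEP 4:} We show that $\sum_{Q\in\F_2}|Q|\le C$. Let $Q\in\F_2$. The function $q=\det\{\nabla\Pi\nabla\Pi'\}$ is a nonnegative polynomial of degree at most $2n^2$. By scaling and the equivalence of norms on such polynomials, $\|\nabla q\|\le Cr^{-1}\max_{3Q}q$ on $3Q$. Near a maximum point of $q$ we therefore find a closed ball $B_Q$ of radius $\kappa r$, with $\kappa=\kappa(n)>0$, whose concentric double $2B_Q$ lies in $3Q$ and satisfies $q\geq q(x_Q)/4$ on $2B_Q$.

Let $x\in2B_Q$. For $i<p$ we have $\sigma_i(x_Q)>Mr$, so (\ref{taylor}) gives $\sigma_i(\nabla\Pi(x))\le2\sigma_i(x_Q)$. Since $\sqrt q$ is the product of the singular values of $\nabla\Pi$,
\[
\sigma_p(\nabla\Pi(x))\geq2^{-p}\sigma_p(x_Q)>2^{-n}Mr^{k-1}=(c_0+1)r^{k-1}.
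\]
Using (\ref{taylor}) again, we obtain
\begin{equation}\label{ball}
\sigma_p(x)>r^{k-1}\quad\mbox{for all}~x\in2B_Q.
\end{equation}

Suppose that $B_Q$ meets $B_{\tilde Q}$, where $\tilde Q\in\F_2$ has side $\tilde r\le r$. If $3\sqrt n\,\tilde r\le\kappa r$, then $3\tilde Q\subset2B_Q$, and (\ref{ball}) at a point of $Z_{\tilde Q}$ gives $r^{k-1}<M\tilde r^{k-1}$. So in every case $\tilde r/r\geq\min\{\kappa/(3\sqrt n),1/M\}$. The cubes whose balls contain a given point thus have at most $C$ different sides, and there are at most $4^n$ of each side. It follows that $\sum_{\F_2}|B_Q|\le C|3Q_0|$, which proves the claim and the lemma.
\end{proof}

We now turn to the multipliers. Where $\nabla h(z,t)$ has rank $p$, define
\[
\mu(z,t)=-[\nabla h(z,t)\nabla h'(z,t)]^{-1}\nabla h(z,t)\nabla\phi(z,t),
\]
and elsewhere set $|\mu_i(z,t)|=\infty$ for all $i$. For a cube $Q$, put
\begin{align*}
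V_Q(a,t)&=\max\{\phi(z,t)\mid z\in3Q,~h(z,t)=a\},\\
X_Q(a,t)&=\{z\in Q\mid h(z,t)=a,~\phi(z,t)=V_Q(a,t)\},\\
\Lambda_Q^i(a,t)&=\sup\{|\mu_i(z,t)|\mid z\in X_Q(a,t)\},\qquad\Lambda_Q=\sum_{i=1}^p\Lambda_Q^i.
\end{align*}
Here $V_Q=-\infty$ and $\Lambda_Q^i=0$ when the respective sets are empty. Thus $X_Q$ consists of those maximizers over the large cube that lie in the small one.

\begin{proposition}\label{mean}
Assume (H1). Let $Q$ be a cube of side $r\le1$, and let $K>0$ bound the $z$-derivatives of $(\phi,h)$ of orders $1,\dots,k$ on $3Q\times[0,T]$. Then $\Lambda_Q$ is measurable, and
\[
\int_{\R^p}\Lambda_Q(a,t)\,da\le C(Kr)^p\quad\mbox{for all}~t\in[0,T].
\]
\end{proposition}
\begin{proof}
\textbf{STEP 1:} We check measurability. If $D$ is a countable dense subset of $3Q$, compactness gives
\begin{equation}\label{penalty}
V_Q(a,t)=\inf_{l\in\mathbb N}\,\sup_{z\in D}\,\{\phi(z,t)-l\|h(z,t)-a\|\},
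\end{equation}
so $V_Q$ is Borel. For $c\geq0$, the set $\{\Lambda_Q^i>c\}$ is the image of the Borel set
\[
\{(z,t)\mid z\in Q,~\phi(z,t)=V_Q(h(z,t),t),~|\mu_i(z,t)|>c\}
\]
under $(z,t)\mapsto(h(z,t),t)$. Hence it is analytic.

From now on we fix $t$ and drop $t$ and the subscript $Q$. Let $E$ be the set of those $a$ that are not critical values of $h|_{3Q}$ and have $X(a)\neq\emptyset$. This set is also analytic. By Sard's theorem, $\Lambda=0$ almost everywhere outside $E$.

\noindent\textbf{STEP 2:} We show that $V|_E$ is locally Lipschitz, and relate it to $\mu$. Let $a_0\in E$. By the inverse function theorem, each point of the compact set $\bar Q\cap h^{-1}(a_0)$ has an open neighborhood, contained in $3Q$, with a bi-Lipschitz $C^1$ chart onto a product of balls in which $h$ is the first projection. Finitely many of these neighborhoods cover $\bar Q\cap h^{-1}(a)$ for all $a$ near $a_0$.

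Consequently there are an open ball $A$ about $a_0$ and a number $L$ with the following property. For each $a\in A$ and $z\in\bar Q\cap h^{-1}(a)$, there is an $L$-Lipschitz $C^1$ map $\zeta:A\to3Q$ with $\zeta(a)=z$ and $h\circ\zeta=\mathrm{id}$.

If moreover $z\in X(a)$, then $z$ is a constrained maximizer interior to $3Q$, and the Lagrange rule gives $\nabla\phi(z)=-\nabla h'(z)\mu(z)$. Therefore
\begin{equation}\label{touch}
V\geq\phi\circ\zeta~~\mbox{on}~A,\qquad V(a)=\phi(\zeta(a)),\qquad\nabla(\phi\circ\zeta)(a)=-\mu(z).
\end{equation}
In particular $V(\tilde a)\geq V(a)-KL\|\tilde a-a\|$ for $a\in E\cap A$ and $\tilde a\in A$. Exchanging $a$ and $\tilde a$ shows that $V$ is Lipschitz on $E\cap A$. No bound on $L$ will be needed.

\noindent\textbf{STEP 3:} We integrate along lines. By symmetry it suffices to estimate $\Lambda^1$. Write $a=(s,\hat a)\in\R\times\R^{p-1}$, fix $\hat a$, and put
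\[
\nu(s)=V(s,\hat a),\qquad E_{\hat a}=\{s\mid(s,\hat a)\in E\}.
\]
Locally, $\nu|_{E_{\hat a}}$ extends to a Lipschitz function on $\R$. Hence almost every $s\in E_{\hat a}$ is a density point of $E_{\hat a}$ at which $\nu$ has a derivative $\dot\nu(s)$ relative to $E_{\hat a}$. Approaching such an $s$ from both sides in (\ref{touch}), we find $\dot\nu(s)=-\mu_1(z)$ for every $z\in X(s,\hat a)$. Let $E^*$ be the set of these points $s$ at which $\dot\nu(s)\neq0$. The area formula, applied on countably many disjoint pieces of $E^*$, gives
\begin{equation}\label{area}
\int_{E_{\hat a}}\Lambda^1(s,\hat a)\,ds=\int_{E^*}|\dot\nu(s)|\,ds=\int_\R\#\{s\in E^*\mid\nu(s)=c\}\,dc.
\end{equation}

\noindent\textbf{STEP 4:} We exchange the roles of the objective and the first constraint. Let $N$ be given by Lemma \ref{fibers} for the cube $Q$ and the map
\[
f=(\phi,h_2,\dots,h_p):\R^n\to\R^p.
\]
Suppose that $N(c,\hat a)<\infty$, and cover $f^{-1}(c,\hat a)\cap Q$ by connected sets as in that lemma. Let $s\in E^*$ satisfy $\nu(s)=c$, and pick $z\in X(s,\hat a)$. Then $z$ lies in one of these sets, say $\Gamma\subset f^{-1}(c,\hat a)\cap3Q$.

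The set $h_1(\Gamma)$ is an interval containing $s$, and $\nu\geq c$ on it by the definition of $V$. If $s$ were interior to this interval, it would be a local minimum point of $\nu$, contrary to $\dot\nu(s)\neq0$. So $s$ is an endpoint of $h_1(\Gamma)$. We conclude that
\[
\#\{s\in E^*\mid\nu(s)=c\}\le2N(c,\hat a).
\]
Inserting this in (\ref{area}) and integrating in $\hat a$ yields $\int\Lambda^1\le2\int N\le C(Kr)^p$.
\end{proof}

The main result of this section follows. It includes a bound for the multipliers that involves only upper bounds on the derivatives of the data.

\begin{theorem}\label{equality}
Assume (H1). There is a null set $A_0\subset\R^p$ with the following property. If $a\notin A_0$ and $\bar z$ is any local optimal solution of (\ref{PE}), then $\nabla\bar h(t)$ has rank $p$ for a.e. $t$, and there is a unique $u\in L_1([0,T];\R^p)$ such that
\begin{equation}\label{lagr}
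\nabla\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla\bar h_i(t)=0~~\mbox{a.e.}~t\in[0,T].
\end{equation}
Moreover, let $0<\epsilon\le1\le R$, and let $K>0$ bound the $z$-derivatives of $(\phi,h)$ of orders $1,\dots,k$ on $(R+1)\bar B\times[0,T]$. There is a measurable $\Theta_{R,\epsilon}:\R^p\to[0,\infty]$ with
\begin{equation}\label{quant}
\int_{\R^p}\Theta_{R,\epsilon}(a)\,da\le C\,TK^pR^n\epsilon^{p-n}
\end{equation}
such that $\|u\|_{L_1}\le\Theta_{R,\epsilon}(a)$ whenever $\bar z$ has radius $\epsilon$ and $\|\bar z\|_\infty\le R$.
\end{theorem}
\begin{proof}
Choose a power of two $r$ with $\epsilon/(4\sqrt n)<r\le\epsilon/(2\sqrt n)$. Let $\mathcal Q$ be the family of dyadic cubes of side $r$ that meet $R\bar B$. It has at most $C(R/\epsilon)^n$ members, and $3Q\subset(R+1)\bar B$ for each of them. Define
\[
\Theta_{R,\epsilon}(a)=\sum_{Q\in\mathcal Q}\int_0^T\Lambda_Q(a,t)\,dt.
\]
Proposition \ref{mean} and Tonelli's theorem give (\ref{quant}). Hence the set $A_0=\bigcup_{l\geq1}\{\Theta_{l,1/l}=\infty\}$ is null.

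Suppose that $\Theta_{R,\epsilon}(a)<\infty$, that $\bar z$ has radius $\epsilon$, and that $\|\bar z\|_\infty\le R$. By Lemma \ref{local}, for a.e. $t$ there is $Q\in\mathcal Q$ with $\bar z(t)\in X_Q(a,t)$. Since $\Lambda_Q(a,t)<\infty$ for a.e. $t$, the matrix $\nabla\bar h(t)$ has rank $p$ almost everywhere. The measurable function $u(t)=\mu(\bar z(t),t)$ is then the unique solution of (\ref{lagr}), and $\|u(t)\|\le\sum_{Q\in\mathcal Q}\Lambda_Q(a,t)$. Thus $\|u\|_{L_1}\le\Theta_{R,\epsilon}(a)$.

If $a\notin A_0$, this argument applies to every local optimal solution, with $R=l$ and $\epsilon=1/l$ for $l$ large.
\end{proof}

\section{Integrable multipliers for problems with equality and inequality constraints}

We return to problem (\ref{P}), under one of the following hypotheses:
\begin{itemize}
\item[(H2)] $1\le p\le n$, and $\phi$, $h$ and $g$ are of class $\C^{n-p+1}$;
\item[(H3)] $p=0$, $m\geq1$, and $\phi$ and $g$ are of class $\C^1$.
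\end{itemize}

\begin{remark}
Neither hypothesis refers to a solution or restricts the rank of the constraints. Both are preserved when bounded measurable functions of $t$ are added to $h$ and $g$. The results therefore apply to constant shifts of any bounded time-dependent right-hand side.
\end{remark}

Two examples show that no more than integrability can be expected, and that the number of derivatives in (H2) cannot be reduced. In all examples $T=1$. Let $\omega(s)=e^{-1/s}$ for $s>0$ and $\omega(s)=0$ otherwise, and put
\begin{equation}\label{theta}
\theta_l(s)=\int_0^s\omega(|\tau|-2^{-l})\,d\tau,\qquad\theta=\sum_{l\geq1}c_l\theta_l.
\end{equation}
If the numbers $c_l>0$ are small enough, then $\theta$ is an increasing $C^\infty$ bijection of $\R$, with $\theta(0)=0$ and $\dot\theta(s)>0$ for $s\neq0$.

\begin{example}[The space $L_1$ is optimal]
Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(s)/s\to\infty$ as $s\to\infty$. Choose $\delta_j>0$ such that $\Phi(s)\geq2^js$ for $s\geq1/\delta_j$. In (\ref{theta}) take also $c_l\le2^{-l}\min_{j\le l}\delta_j$, so that $\dot\theta\le\delta_j$ on $[2^{-j},2^{1-j}]$. Consider
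\[
\mbox{maximize}~\int_0^1z(t)\,dt\quad\mbox{subject to}\quad t-\theta(z(t))=a~~\mbox{a.e.}~t\in[0,1].
\]
The solution is $\bar z(t)=\theta^{-1}(t-a)$, and its only multiplier is $u(t)=1/\dot\theta(\bar z(t))$. For every $a\in(0,1)$, and $j_0$ large, the substitution $t=a+\theta(s)$ gives
\[
\int_0^1\Phi(u(t))\,dt\geq\sum_{j\geq j_0}\int_{2^{-j}}^{2^{1-j}}\Phi(1/\dot\theta(s))\,\dot\theta(s)\,ds\geq\sum_{j\geq j_0}1=\infty.
\]
The same holds for the inequality constraint $t-\theta(z(t))\geq b$.
\end{example}

\begin{example}[The number of derivatives is optimal]\label{smooth}
Let $1\le p<n$ and $d=n-p+1\geq2$. We construct $h\in C^\infty$ and $\phi\in\bigcap_{\alpha<1}C^{d-1,\alpha}$ such that, for every $a$ with $a_1\in(0,1)$, problem (\ref{PE}) has a global solution with no integrable multiplier. It suffices to treat $p=1$ and $n=d$, since one can add $p-1$ variables, each fixed by its own equation $z_{d+i}=a_{1+i}$.

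Let $r_j=c\,(j\log^2(j+1))^{-1/d}$. Since $\sum r_j^d<\infty$, for small $c>0$ there are disjoint balls $x_j+2r_j\bar B$ in $[0,1]^d$: enclose them in the interiors of cubes whose sides are powers of two, and pack these in order of decreasing size. Write $\xi^j=(z-x_j)/r_j=(\xi_1^j,\hat\xi^j)$. Let $\chi$ be a smooth function supported in $2\bar B$ and equal to $1$ on $\bar B$. Let $h_*$ be a smooth function that vanishes near $[0,1]^d$ and equals $z_1$ near the segment $\{(y,3,0,\dots,0)\mid|y|\le1\}$. Define $h(z,t)=t-h_0(z)$ and
\begin{align*}
h_0(z)&=h_*(z)+\sum_{j\geq1}4^{-j}\chi(\xi^j)\big(2+\xi_1^j+\|\hat\xi^j\|^2\big),\\
\phi(z)&=\sum_{j\geq1}\frac1j\,\omega\Big(\frac14-\|\xi^j\|^2\Big).
\end{align*}
Then $h_0\in C^\infty$, because $\sum_j4^{-j}r_j^{-l}<\infty$ for all $l$. Also $\phi\in C^{d-1,\alpha}$ for all $\alpha<1$, because the supports are disjoint and $j^{-1}r_j^{-(d-1+\alpha)}\to0$.

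The function $\phi$ is positive exactly on the balls $\{\|\xi^j\|<1/2\}$, and $h_0$ maps these onto the disjoint intervals $Y_j=\{4^{-j}(2+s)\mid|s|<1/2\}$. Fix $a\in(0,1)$ and set
\[
\bar z(t)=\begin{cases}x_j+r_j(s,0,\dots,0),&\mbox{if}~t-a=4^{-j}(2+s)\in Y_j,\\ (t-a,3,0,\dots,0),&\mbox{otherwise.}\end{cases}
\]
This function is feasible. In the second case, $\phi$ vanishes at all points feasible at time $t$. In the first case, a feasible point with $\phi>0$ lies in the $j$-th ball and has $\xi_1^j=s-\|\hat\xi^j\|^2$, so that
\[
\|\xi^j\|^2=s^2+(1-2s)\|\hat\xi^j\|^2+\|\hat\xi^j\|^4\geq s^2.
\]
Thus $\bar z$ is a global solution. For $t-a\in Y_j$, equation (\ref{lagr}) forces
\[
u(t)=\frac{4^j}{j}\,\frac{d}{ds}\,\omega\Big(\frac14-s^2\Big).
\]
Hence $\int_{a+Y_j}|u|\,dt=2\omega(1/4)/j$ for all large $j$, and $u\notin L_1$.
\end{example}

Under (H3), Sard's theorem is not available. We use instead the differentiability of the optimal value, following the idea of Clarke \cite{clarke}. The next lemma concerns a fixed time.

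\begin{lemma}\label{envelope}
Let $\phi:\R^n\to\R$ and $g:\R^n\to\R^m$ be $C^1$, let $Q$ be a cube, and let $z\in Q$ satisfy $g(z)\geq b$. Let $W:\R^m\to\R$ be nonincreasing in each variable and differentiable at $b$. Suppose that $W(b)=\phi(z)$, and that $\phi(x)\le W(\beta)$ whenever $x\in3Q$ and $g(x)\geq\beta$. Then $v=-\nabla W(b)$ satisfies
\[
\nabla\phi(z)+\nabla g'(z)v=0,\qquad v\geq0,\qquad v_j(g_j(z)-b_j)=0,~j\in J.
\]
If $\phi$ and $g$ are $C^2$, then also $d'\{\nabla^2\phi(z)+\sum_jv_j\nabla^2g_j(z)\}d\le0$ for every $d\in\R^n$ such that $\nabla g_j'(z)d\geq0$ and $v_j\nabla g_j'(z)d=0$ whenever $g_j(z)=b_j$.
\end{lemma}
\begin{proof}
Monotonicity gives $v\geq0$. If $g_j(z)>b_j$, a small increase of $b_j$ keeps $z$ feasible and so leaves $W$ unchanged; hence $v_j=0$. The function $x\mapsto W(b+g(x)-g(z))-\phi(x)$ is nonnegative on $3Q$ and vanishes at $z$. Its gradient at $z$ is therefore zero, which is the first equation.

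For $d$ as stated we then have $\nabla\phi'(z)d=0$. Put
\[
\beta(\tau)=b+g(z+\tau d)-g(z)-\tau\nabla g(z)d.
\]
For small $\tau>0$ we have $g(z+\tau d)\geq\beta(\tau)$ and $\beta(\tau)-b=O(\tau^2)$. Consequently
\[
\phi(z+\tau d)\le W(\beta(\tau))=\phi(z)-\frac{\tau^2}{2}\sum_{j=1}^mv_j\,d'\nabla^2g_j(z)d+o(\tau^2).
\]
Expand the left side, divide by $\tau^2$ and let $\tau\downarrow0$.
\end{proof}

We can now prove the general result.

\begin{theorem}\label{main}
Assume (H2) or (H3). For almost every $(a,b)\in\R^p\times\R^m$, every local optimal solution $\bar z$ of (\ref{P}) admits $(u,v)\in L_1([0,T];\R^p\times\R^m)$ such that, for a.e. $t\in[0,T]$,
\begin{gather}
\nabla\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla\bar h_i(t)+\sum_{j=1}^mv_j(t)\nabla\bar g_j(t)=0,\label{k1}\\
v(t)\geq0,\label{k2}\\
v_j(t)(\bar g_j(t)-b_j)=0,\quad j\in J.\label{k3}
\end{gather}
If the data are of class $\C^2$, the same multipliers satisfy
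\begin{equation}\label{k4}
\int_0^T\gamma'(t)\Big\{\nabla^2\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla^2\bar h_i(t)+\sum_{j=1}^mv_j(t)\nabla^2\bar g_j(t)\Big\}\gamma(t)\,dt\le0
\end{equation}
for every $\gamma\in L_\infty([0,T];\R^n)$ such that, for a.e. $t$,
\begin{equation}\label{cone}
\nabla\bar h(t)\gamma(t)=0,\qquad\nabla\bar g_j'(t)\gamma(t)\geq0~~\mbox{and}~~v_j(t)\nabla\bar g_j'(t)\gamma(t)=0,~~j\in J(t).
\end{equation}
Under (H2) the multipliers are unique.
\end{theorem}
\begin{proof}
Steps 1 and 2 deal with (H2), and Steps 3 and 4 with (H3). Once $(u,v)\in L_1$, the integrand in (\ref{k4}) is integrable. It will thus be enough to show that it is nonpositive almost everywhere.

\noindent\textbf{STEP 1:} As in \cite{source}, we introduce squared slack variables $w^2=(w_1^2,\dots,w_m^2)$ and consider
\begin{equation}\label{slack}
\begin{array}{ll}
\mbox{maximize} & \displaystyle\int_0^T\phi(z(t),t)\,dt\\
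\mbox{subject to} & h(z(t),t)=a,~~g(z(t),t)-w^2(t)=b~~\mbox{a.e.}~t\in[0,T].
\end{array}
\end{equation}
This problem has $n+m$ variables and $p+m$ equations. The difference is still $n-p$, so (H2) gives (H1) for (\ref{slack}). Let $(a,b)$ lie outside the null set provided by Theorem \ref{equality}.

Let $\bar z$ be a local optimal solution of (\ref{P}). The function $\bar w$ in (\ref{FR}) is essentially bounded. The first component of any feasible pair of (\ref{slack}) is feasible for (\ref{P}), so $(\bar z,\bar w)$ is a local optimal solution of (\ref{slack}). By Theorem \ref{equality}, $\Upsilon(t)$ has full row rank for a.e. $t$, and there is $(u,v)\in L_1$ satisfying (\ref{k1}) and $v_j(t)\bar w_j(t)=0$ for $j\in J$. The last relation gives (\ref{k3}).

\noindent\textbf{STEP 2:} The rows of $\Upsilon(t)$ that belong to the equations and to the indices in $J(t)$ vanish in their last $m$ entries. Hence the gradients of these constraints are linearly independent for a.e. $t$, and (\ref{k1}) and (\ref{k3}) determine $(u(t),v(t))$. By Lemma \ref{local}, $\bar z(t)$ is a local maximizer of the finite-dimensional problem at time $t$. The classical necessary conditions under linear independence \cite[Theorems 12.1 and 12.5]{nocedal} now give (\ref{k2}). For $\C^2$ data, they also show that the integrand in (\ref{k4}) is nonpositive whenever (\ref{cone}) holds.

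\noindent\textbf{STEP 3:} Assume (H3). For a dyadic cube $Q$, let $K_Q$ bound $|\phi|$ on $3Q\times[0,T]$, and put
\[
W_Q(b,t)=\max\big(\{-K_Q\}\cup\{\phi(z,t)\mid z\in3Q,~g(z,t)\geq b\}\big).
\]
This function is Borel, by the argument of (\ref{penalty}) with the penalty $\|(b-g(z,t))^+\|$. It takes values in $[-K_Q,K_Q]$ and is nonincreasing in each $b_j$. A real function on $\R^m$ that is nonincreasing in each variable is differentiable almost everywhere \cite{chabrillac}. By monotonicity, its differentiability at a point can be tested on rational increments. So the set of $(b,t)$ at which $W_Q(\cdot,t)$ is differentiable is Borel.

Let $\Delta_Q(b,t)=\|\nabla W_Q(b,t)\|$ on this set and $\Delta_Q(b,t)=\infty$ elsewhere. On each line in the direction of $b_j$, the integral of $|\partial W_Q/\partial b_j|$ is at most $2K_Q$. Hence, for all $l\geq1$,
\[
\int_0^T\int_{[-l,l]^m}\Delta_Q(b,t)\,db\,dt\le2mTK_Q(2l)^{m-1}.
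\]
For almost every $b$ we therefore have $\Delta_Q(b,\cdot)\in L_1$ for all dyadic $Q$ simultaneously.

\noindent\textbf{STEP 4:} Fix such a $b$, and let $\bar z$ be a local optimal solution with radius $\epsilon$. Choose a dyadic side $r\le\epsilon/(2\sqrt n)$, and let $Q(t)$ be the dyadic cube of side $r$ containing $\bar z(t)$. Outside a null set of times, only finitely many cubes occur. Hence
\[
v(t)=-\nabla W_{Q(t)}(b,t)
\]
is defined almost everywhere, measurable and integrable. By Lemma \ref{local}, $W_{Q(t)}(b,t)=\bar\phi(t)$ for a.e. $t$. Lemma \ref{envelope} then gives (\ref{k1})--(\ref{k4}).
\end{proof}

The last two examples explain why Theorem \ref{main} does not follow from the finite-dimensional theory, even for $C^\infty$ constraints.

\begin{example}[Pointwise local optimality is not enough]
Keep $h$ and $\bar z$ from Example \ref{smooth}, with $p=1$, and take $\phi(z)=z_1$. For every $t$, the gradient $\nabla\bar h(t)$ is nonzero and $\bar z(t)$ is a local maximizer of $\phi$ on $\{h(\cdot,t)=a\}$. Indeed, near $\bar z(t)$ this set is either the paraboloid $\xi_1^j=s-\|\hat\xi^j\|^2$ or the hyperplane $z_1=t-a$. The multiplier equals $4^jr_j$ on $a+Y_j$, an interval of length $4^{-j}$. Since $\sum r_j=\infty$, it is not integrable for any $a\in(0,1)$. So the common radius in Lemma \ref{local} cannot be dispensed with.
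\end{example}

The final construction is in the spirit of the convex counterexample to the Kurdyka-\L ojasiewicz inequality of Bolte, Daniilidis, Ley and Mazet \cite{bolte}. It uses a growing family of convex sets whose boundary is always moving fast somewhere.

\begin{example}[The exceptional set depends on the objective]
We construct $g\in C^\infty(\R^2\times[0,1])$ such that the feasible sets are convex and, for \emph{every} $b\in(0,1)$, some linear objective has a global solution with no integrable multiplier.

For $j\geq1$, let $\chi_j:\R\to[0,1]$ be smooth, supported in $(2^{-j},2^{1-j})$, and equal to $1$ on the middle third $L_j$ of that interval. Let $\psi_j$ be smooth and $1$-periodic, with $\dot\psi_j\geq-1/4$ and $\dot\psi_j(0)=2^j$. Choose $\eta_j>0$ with $\eta_j(1+\|\dot\chi_j\|_\infty)\|\psi_j\|_{C^2}\le2^{-j-2}$, and define
\[
G(x,s)=s+\sum_{j\geq1}\eta_j\chi_j(s)\,\psi_j(x+s/\eta_j).
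\]
The function $G$ is continuous, and it is smooth with $\partial_sG\geq1/2$ where $s\neq0$. Also $|\partial_xG|\le1$ and $|\partial_x^2G|\le1$. The equation $G(z_1,H(z))=z_2+z_1^2$ thus defines a continuous function $H$ on $\R^2$, smooth where $H\neq0$. Each $\theta_l$ vanishes near zero, so $\theta_l\circ H\in C^\infty$. Take the $c_l$ in (\ref{theta}) so small that also $\theta\circ H\in C^\infty$, and put
\[
g(z,t)=t-\theta(H(z)).
\]
With $s(t)=\theta^{-1}(t-b)$, the constraint $g(z,t)\geq b$ reads $z_2\le G(z_1,s(t))-z_1^2$. The right side is concave in $z_1$.

Fix $b\in(0,1)$. If $s(t)\in L_j$, let $x(t)\in[0,1)$ be such that $x(t)+s(t)/\eta_j$ is an integer. At all other times let $x(t)=0$. Put
\begin{align*}
\bar z(t)&=\big(x(t),\,G(x(t),s(t))-x^2(t)\big),\\
\phi(z,t)&=z_2-\big(\partial_xG(x(t),s(t))-2x(t)\big)z_1.
\end{align*}
The objective has bounded measurable coefficients, and $\bar z$ is a global solution by concavity. The second component of (\ref{k1}) forces $v(t)=\partial_sG(x(t),s(t))/\dot\theta(s(t))$ almost everywhere. Substituting $t=b+\theta(s)$, we find for large $j_0$
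\[
\int_0^1v(t)\,dt\geq\sum_{j\geq j_0}2^j|L_j|=\sum_{j\geq j_0}\frac13=\infty.
\]
Consequently, for no $b\in(0,1)$ can a constraint qualification guaranteeing integrable multipliers hold at all feasible points. Yet, by Theorem \ref{main}, each fixed objective of class $\C^1$ has such multipliers at all its local optimal solutions for almost every $b$.
\end{example}

\begin{thebibliography}{99}

\bibitem{becerril} J. A. Becerril and K. L. Cortez. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

\bibitem{bellman} R. Bellman. Bottleneck problems and dynamic programming. \emph{Proc. Nat. Acad. Sci. USA}, 39:947--951, 1953.

\bibitem{bolte} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.}, 362:3319--3363, 2010.

\bibitem{chabrillac} Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. \emph{Math. Programming Study}, 30:1--16, 1987.

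\bibitem{clarke} F. H. Clarke. A new approach to Lagrange multipliers. \emph{Math. Oper. Res.}, 1:165--174, 1976.

\bibitem{evans} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{hanson} M. A. Hanson and B. Mond. A class of continuous convex programming problems. \emph{J. Math. Anal. Appl.}, 22:427--437, 1968.

\bibitem{kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{source} M. R. C. do Monte and V. A. de Oliveira. Necessary optimality conditions for continuous-time optimization problems with equality and inequality constraints. arXiv preprint, February 2018.

\bibitem{mfcq} M. R. C. do Monte and V. A. de Oliveira. Necessary conditions for continuous-time optimization under the Mangasarian-Fromovitz constraint qualification. \emph{Optimization}, 69:777--798, 2020.

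\bibitem{crcq} M. R. C. do Monte and V. A. de Oliveira. A constant rank constraint qualification in continuous-time nonlinear programming. \emph{Set-Valued Var. Anal.}, 29:61--81, 2021.

\bibitem{akkt} M. R. C. do Monte, R. B. Moreira and V. A. de Oliveira. Asymptotic KKT conditions for continuous-time nonlinear programming. arXiv:2605.12751, 2026.

\bibitem{akktreg} R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira. A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898, 2026.

\bibitem{nocedal} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{pinho} M. R. de Pinho and R. B. Vinter. Necessary conditions for optimal control problems involving nonlinear differential algebraic equations. \emph{J. Math. Anal. Appl.}, 212:493--516, 1997.

\bibitem{reiland} T. W. Reiland. Optimality conditions and duality in continuous programming I. \emph{J. Math. Anal. Appl.}, 77:297--325, 1980.

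\bibitem{sard} A. Sard. The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.}, 48:883--890, 1942.

\bibitem{spingarn} J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4:425--430, 1979.

\bibitem{yomdin83} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\bibitem{yomdin85} Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. \emph{Topology}, 24:145--152, 1985.

\bibitem{comte} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
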